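# Inferring Automatic Sequences by Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the tight bounds of Sutner and Tetruashvili on the number of terms needed to infer an automatic sequence, in every base $k\ge 2$. Both the bounds and their tightness rest on the fact that a sorted list of $N$ words has only $N-1$ pairs of neighbors.

*Keywords:* Automatic sequences, state complexity, kernels, inference

## 1. Motivation

Suppose that we see the first few terms of a sequence and suspect that a finite state machine computes the $n$th term from the base $k$ digits of $n$. The natural guess is the smallest machine that fits the data, and one would like to know when this guess becomes correct. Sutner and Tetruashvili [9, Theorem 2.3] answer the question for machines that read the least significant digit first. If the minimal machine has $m\ge2$ states, then $k^{2m-3}$ terms suffice to find $m$ and $k^{2m-2}$ terms suffice to find the machine. In the worst case neither number can be lowered. They point to [8] and [10] for related results; see [1] for background.

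The proof in [9] combines short inputs that reach the states with short inputs that tell states apart. The bound on the latter is used there without proof and goes back to Moore [6]. The simplest proof of Moore's bound known to us is the standard one. One introduces an equivalence relation on states for each input length, expresses each relation in terms of the preceding one, shows that the chain is constant once two consecutive relations agree, and counts classes. The linear algebra version, as in [7], does the same with a chain of subspaces. Tightness is shown in [9] by three examples in base 2, whose state complexities are left to the reader to verify.

We replace the chain and its stabilization argument by one look at a sorted list. The positions where two kernel words first differ all occur between neighbors in the list, so there are few of them. They are also closed under division by $k$, so they are small. This is Lemma 2.1 below. The same lemma proves that the extremal machines are minimal, so one calculation establishes the tightness of both bounds in all bases.

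Our contribution is this proof. Lemma 2.1 is an arithmetic form of Moore's bound, and its ingredients are known. The counting step is a case of the Gomory–Hu inequality [3], and reducing comparisons to lexicographic neighbors is familiar from suffix arrays [5]. The division step corresponds to deleting the first letter of a shortest discriminating input. First differences of decimations also appear, as divergence values, in Kosoy's prediction algorithm [4]. The kernel algorithm and the digit-counting examples come from [9]; we adapt the examples to arbitrary $k$.

## 2. Kernels and State Complexity

Fix $k\ge2$ and a finite ordered alphabet $\Delta$. Positions in a word are numbered from 0. A string $w=w_0\dots w_{\ell-1}$ over $\Sigma_k=\{0,\dots,k-1\}$ has value $\mathsf{val}(w)=\sum_i w_ik^i$. Trailing zeros are allowed.

**Definition 2.1** *A* partitioned deterministic finite automaton (PDFA) *is a complete deterministic finite automaton over $\Sigma_k$ in which every state is labeled by a letter of $\Delta$. It* generates *$A\in\Delta^\omega$ if each input $w$ leads from the initial state to a state labeled $A(\mathsf{val}(w))$. In this case $A$ is* $k$-automatic, *and its* state complexity *$\mu(A)$ is the least number of states of a PDFA generating it.*

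### 2.1. Decimation and Kernels

The *decimation* $X[s,d]$ of a finite or infinite word $X$ is the word $X(d)\,X(s+d)\,X(2s+d)\dots$, continued as far as $X$ permits. A set of infinite words is *closed* if along with $X$ it contains $X[k,d]$ for all $d\in\Sigma_k$.

**Definition 2.2** *The* kernel *of $A$ is $\mathsf{Ker}(A)=\{\,A[k^i,j]\mid i\ge0,\ 0\le j<k^i\,\}$. The* kernel automaton *has state set $\mathsf{Ker}(A)$, initial state $A$ and transitions $X\xrightarrow{d}X[k,d]$. The label of $X$ is $X(0)$.*

Since $A[k^i,j][k,d]=A[k^{i+1},j+dk^i]$, the kernel is the least closed set containing $A$. We include a proof of the following classical fact [2] for completeness.

**Proposition 2.1 (Eilenberg)** *If $A$ is $k$-automatic, then $\mu(A)=|\mathsf{Ker}(A)|$. Up to isomorphism, the kernel automaton is the only PDFA of this size that generates $A$.*

*Proof.* In the kernel automaton, input $w$ leads to $A_w=A[k^{|w|},\mathsf{val}(w)]$, whose label is $A(\mathsf{val}(w))$ as required. In any PDFA generating $A$, the state reached by $w$ determines $A_w$, because $A_w(\mathsf{val}(v))=A(\mathsf{val}(wv))$. Sending that state to $A_w$ maps the reachable states onto the kernel and preserves the initial state, labels and transitions. So the PDFA has at least $|\mathsf{Ker}(A)|$ states, and in the case of equality the map is an isomorphism. □

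### 2.2. First Differences

**Lemma 2.1** *If two members of a closed set of $N$ words first differ at position $n$, then $n<k^{N-2}$.*

*Proof.* Call a position a *fork* if two members of the set first differ there. Sort the set lexicographically. If $X<Y$ first differ at $n$, then all words from $X$ to $Y$ in the list share their first $n$ letters, and the letter at position $n$ changes between some two neighbors. Thus every fork is the first difference of two neighbors, and there are at most $N-1$ forks.

If $X$ and $Y$ first differ at $n=kq+d$, where $d\in\Sigma_k$, then $X[k,d]$ and $Y[k,d]$ first differ at $q$. So forks are closed under $n\mapsto\lfloor n/k\rfloor$. A fork $n\ge k^{N-2}$ would therefore yield $N$ forks
$$n>\lfloor n/k\rfloor>\dots>\lfloor n/k^{N-2}\rfloor>0,$$
which is one too many. □

Applying the lemma to the closed set $\mathsf{Ker}(A)\cup\mathsf{Ker}(B)$ gives the following.

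**Corollary 2.1** *If $k$-automatic words $A$ and $B$ first differ at position $n$, then $n<k^{\mu(A)+\mu(B)-2}$.*

### 2.3. The Kernel Algorithm

Say that two finite words *match* if one is a prefix of the other. Given a nonempty finite word $\alpha$, the kernel algorithm of [9] tries to build the kernel automaton, with matching in place of equality.

```
start with the list (α)
for each entry β and each digit d, once each, in any order:
    γ = β[k,d]
    if γ matches no entry, append γ to the list
    let the d-transition from β lead to an entry matching γ
```

The states of the output are the entries, and $\alpha$ is the initial state. Each entry is labeled by its first letter. The empty word matches everything, so it never becomes an entry.

**Theorem 2.1 (Sutner and Tetruashvili)** *Let $k,m\ge2$, let $A$ be $k$-automatic with $\mu(A)=m$, and let $\alpha$ be a prefix of $A$.*

1. *If $|\alpha|\ge k^{2m-3}$, then $m$ is the least state complexity of a $k$-automatic word beginning with $\alpha$, and the kernel algorithm returns a machine with $m$ states.*
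2. *If $|\alpha|\ge k^{2m-2}$, then $A$ is the only word of state complexity at most $m$ beginning with $\alpha$, and the kernel algorithm returns its minimal PDFA.*

*Both bounds are tight for all $k,m\ge2$. Some binary word of state complexity $m$ shares its first $k^{2m-3}-1$ letters with a word of state complexity $m-1$, and its first $k^{2m-2}-1$ letters with a different word of state complexity $m$.*

*Proof.* By Corollary 2.1, a word $B\ne A$ differs from $A$ before position $k^{2m-3}$ if $\mu(B)<m$, and before position $k^{2m-2}$ if $\mu(B)\le m$. This proves the first half of both (1) and (2).

Now run the algorithm. Each word it computes is a prefix of the kernel element obtained from $A$ by the same decimations; we say that it *represents* that element. No two entries match, so they represent distinct elements, and there are never more than $m$ entries.

Consider a step taken when the list has $j$ entries. The entries and $\gamma$ arise from $\alpha$ by at most $j$ decimations. If $|\alpha|\ge k^{j+m-2}$, they all have length at least $k^{m-2}$. Lemma 2.1, applied to $\mathsf{Ker}(A)$, then shows that the step is *exact*: $\gamma$ matches an entry precisely when the two represent the same element.

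In case (1), every step with $j<m$ is exact. If the algorithm stopped with fewer than $m$ entries, they would represent a closed set that contains $A$ and is smaller than the kernel, which is impossible. In case (2) every step is exact, so the output is the kernel automaton.

For tightness, let $s(n)$ be the number of base $k$ digits of $n$ equal to $k-1$. For $p\in\{m-1,m\}$, define binary words by
$$A(n)=1\iff s(n)=m-2,\qquad\quad B_p(n)=1\iff s(n)\equiv m-2\pmod p .$$
A counter that stops at $m-1$ shows $\mu(A)\le m$, and a counter modulo $p$ shows $\mu(B_p)\le p$. Since $p>m-2$, the least value of $s$ at which the two conditions disagree is $m+p-2$. The least $n$ with $s(n)\ge t$ is $k^t-1$, and there $s(n)=t$. Hence $A$ and $B_p$ first differ at position $k^{m+p-2}-1$.

Corollary 2.1 now forces $\mu(A)+\mu(B_p)\ge m+p$, so $\mu(A)=m$ and $\mu(B_p)=p$. The two choices of $p$ give the two claims. □

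The omitted case $m=1$ is that of a constant word, whose machine is determined by its first $k^0=1$ letter.

As an example, take $k=2$, $m=4$ and $p=3$. The word $A$ marks the numbers with exactly two binary ones, and $B_3$ first departs from it at 31. Their kernels contain seven words in all. The forks $31,15,7,3,1,0$ use up all six pairs of neighbors in the sorted list.

## 3. Inferring Automaticity

If an unknown word is promised to have state complexity at most $m$, where $m\ge2$, then Theorem 2.1 guarantees that the kernel algorithm finds its complexity from $k^{2m-3}$ terms and its minimal machine from $k^{2m-2}$ terms. The algorithm does not need to be told $m$. With one term fewer, no procedure can perform the respective task for all such words, since it receives the same data from $A$ as from $B_{m-1}$, respectively $B_m$.

Without such a promise, the algorithm is still correct on all sufficiently long prefixes of a $k$-automatic word. No finite prefix can certify its answer, however, because every finite word over an alphabet of at least two letters has more than one automatic continuation.
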